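# Straggler Mitigation at Nearly Minimum Cost under Pareto Execution Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A job needs any $k$ of its erasure coded tasks. Execution times are iid Pareto with minimum 1 and known tail index $\alpha>1$, nodes are unlimited, and launching and cancelling are free. Expected cost is minimized by relaunching every task at a fixed age. We ask how fast the job can run if its expected cost may exceed this minimum only by an additive $\varepsilon$, and we optimize over all adaptive launch and cancellation policies. For $\varepsilon=0$ the optimal expected latency is $\Theta(\ln k)$, and for $\varepsilon=1/k$ it is $\Theta(\ln\ln k)$. For every fixed $\varepsilon>0$ it stays bounded as $k$ grows. Letting $k\to\infty$ and then $\varepsilon\to0$, it is $\exp\big((1+o(1))\kappa/(2\varepsilon)\big)$. The explicit constant $\kappa$ is the least excess cost that zero-delay coding achieves as $k\to\infty$. Under shifted exponential execution times, by contrast, latency remains logarithmic in $k$ for every fixed $\varepsilon$.

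## 1. Introduction and Model

**Motivation:** Aktaş, Peng and Soljanin [1] ask how much latency can be removed by redundancy without paying more than a baseline cost. Their baseline is the cost of running the job with no redundancy. They then show that, under a heavy tail, relaunching stragglers brings the cost below that baseline. This suggests asking their question again with the strongest baseline: *how much latency can be removed while paying, or almost paying, the least cost that any policy can achieve?*

Earlier analyses treat particular families of policies. Formulas for zero-delay redundancy, and for redundancy or relaunch at a single time, are given in [1, 2, 3]. Wang, Joshi and Wornell [11] show that replicating stragglers once, with a fixed number of copies, leaves latency polynomial in $k$ under Pareto execution times. Coded tasks launched in two stages are studied in [4]. For one task, the optimality of a fixed timeout is due to Luby, Sinclair and Zuckerman [10]; see [9] for continuous distributions. The minimum cost in our model is a version of their result.

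The closest work in method is Bartroff's [6], on sampling a Brownian motion in stages until it crosses a boundary. We borrow two of its designs: stages that stop with a fixed probability, and stage sizes that shrink roughly by square roots. Lot sizing with random yield [8] is also related. In those problems the stages do not overlap and overshoot has a linear price. Here batches may overlap arbitrarily and the price is quadratic, which leads to a different tradeoff. We know of no earlier result on latency near the minimum cost.

**System Model:** Execution times are iid $\mathit{Pareto}(1,\alpha)$ with $\alpha>1$, so time is measured in units of the minimum execution time. Their tail is $S(a)=\min\{1,a^{-\alpha}\}$, and $F=1-S$.

A *policy* may launch tasks and cancel running tasks at any time, with finitely many launches in bounded time. It may use $\alpha$, the clock, past completions and private randomness. Nodes are unlimited. Launching, cancelling and decoding are free and instantaneous. Tasks cannot be paused, and a relaunched task draws a fresh execution time.

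Tasks are MDS coded. The job ends at the $k$th completion, and all running tasks are then cancelled. This time, which must be finite almost surely, is the latency $T$. The cost $C$ is the sum of all task lifetimes. Our lower bounds also hold for replication and for any other code that needs at least $k$ completions.

Let $\Delta>1$ be the unique root of $(\alpha-1)\Delta+\Delta^{1-\alpha}=\alpha^2$, and put
$$q=1-\Delta^{-\alpha},\qquad \ell=\frac{\Delta}{\alpha},\qquad \kappa=\frac{q\Delta}{2\alpha^2}.$$
The minimum expected cost is $k\ell$ (Lemma 1). We study
$$T^*(k,\varepsilon)=\inf\{E[T]:\ E[C]\le k\ell+\varepsilon\}.$$
For $\alpha=2$, we have $\Delta=2+\sqrt3$, $\ell\approx1.866$ and $\kappa=\sqrt3/4$. The timeout $\Delta$ does not depend on $k$, unlike the relaunch time in [1], which grows as $k^{1/(2\alpha)}$.

**Summary of Observations:** For fixed $\alpha$ and $k\to\infty$, we prove the following.

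| Excess cost $\varepsilon$ | Optimal latency $T^*(k,\varepsilon)$ |
|---|---|
| $0$ | $\Theta(\ln k)$ |
| $e^{-k}\le\varepsilon\le 1/k$ | $\Theta(\ln\ln(1/\varepsilon))$ |
| $1/k\le\varepsilon\le(1-\gamma)\kappa/(2\ln\ln\ln k)$, fixed $\gamma\in(0,1)$ | $\Theta(\ln\ln k)$ |
| fixed, then $\varepsilon\to0$ | $\exp\big((1+o(1))\kappa/(2\varepsilon)\big)$ |
| fixed, $\varepsilon>\kappa$ | $\Delta+o(1)$ |

The fourth row is the main result. It gives a precise form to the observation in [1, 2] that delaying redundancy does little for cost. Relative to the best zero-delay code, delayed launches can save $\kappa+o(1)$ for the whole job and no more. Saving all but $\varepsilon$ of that amount takes time exponential in $1/\varepsilon$.

**Notation:** We write $\Lambda=\ln k$. The variable $Z$ is standard normal, with density $\phi$ and tail $Q$. The $m$th smallest of $n$ execution times is $X_{n:m}$. The letter $c$ denotes positive constants. Constants may depend on $\alpha$ and on an accuracy parameter $\eta$, but never on $k$ or on the policy being bounded.

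## 2. Minimum Cost and Zero-Delay Coding

No task completes before age 1. Call a task *admitted* if it is still running at age 1. Number the admitted tasks $1,\dots,n$ by their admission times $s_1\le s_2\le\cdots$. We may assign execution times at admission from an iid sequence $X_1,X_2,\dots$. Then $s_i$ is determined by $X_1,\dots,X_{i-1}$ and the policy's randomness.

Let $\mathcal F_t$ contain that randomness and all completions up to time $t$, including those that cancelled tasks would have had. We let ages keep growing after cancellation. Given $\mathcal F_t$, the execution times of the tasks admitted so far are independent. Each is either known, or Pareto conditioned to exceed the current age.

Define $\psi(a)=E[\min\{X,a\}]-\ell F(a)$ for $a\in[1,\infty]$. The equation for $\Delta$ says that $\psi(\Delta)=0$, and differentiation gives
$$\psi(a)=\int_\Delta^a S(y)\Big(1-\frac\Delta y\Big)dy .$$
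Thus $\psi$ is bounded, and positive except at $\Delta$. For an admitted task with lifetime $a_i$, define its *waste* as
$$w_i=\begin{cases}\psi(a_i)/S(a_i)&\text{if it is cancelled at age }a_i<\Delta,\\ \int_\Delta^{a_i}(1-\Delta/y)\,dy&\text{if }a_i>\Delta,\\ 0&\text{otherwise.}\end{cases}$$
In the first two cases,
$$w_i\sim (a_i-\Delta)^2/(2\Delta)\quad\text{as }a_i\to\Delta. \tag{1}$$
Let $W=\sum_i w_i$.

**Lemma 1.** *Every policy has $E[C]\ge k\ell+E[W]$, with equality if every launched task is admitted. Running $k$ tasks and relaunching each whenever it reaches age $\Delta$ gives $E[C]=k\ell$.*

*Proof.* Fix all randomness except $X_i$. If task $i$ is admitted, let $\tau_i\in[1,\infty]$ be its *cutoff*, the age at which it would be cancelled if it never completed. Neither admission nor $\tau_i$ depends on $X_i$, and $a_i=\min\{X_i,\tau_i\}$. Averaging over $X_i$, the task completes with probability $F(\tau_i)$. Its mean lifetime is $\ell F(\tau_i)+\psi(\tau_i)$ and its mean waste is $\psi(\tau_i)$. Sum over $i$, using that exactly $k$ tasks complete. The relaunch policy has $W=0$. ∎

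Thm. 1 shows that zero-delay coding misses the minimum by a constant.

**Theorem 1.** *As $k\to\infty$:*

1. *Launching $\lceil k/q\rceil$ coded tasks at time zero gives $E[C]=k\ell+\kappa+o(1)$ and $E[T]\to\Delta$.*
2. *Every policy that launches tasks only at time zero has $E[C]\ge k\ell+\kappa-o(1)$, whatever its cancellation rule.*
3. *For fixed $\varepsilon>\kappa$, $T^*(k,\varepsilon)\to\Delta$.*

The proof uses two lemmas that we need again in Sec. 3.

Fix $\mu\ge0$ and $z\in[-\infty,\mu)$. When $m$ completions are missing, a *$(\mu,z)$-round* launches
$$n=\big\lceil (m-\mu\sqrt{m(1-q)})/q\big\rceil$$
tasks. Put $\sigma^2=nq(1-q)$, so that $(m-nq)/\sigma\to\mu$. If fewer than $nq+z\sigma$ tasks have completed after time $\Delta$, the round *fails* and the rest are cancelled. Otherwise they run until the job ends.

**Lemma 2.** *As $m\to\infty$, a $(\mu,z)$-round ends the job with probability tending to $Q(z)$. Its expected duration tends to $\Delta$, and its expected waste tends to $\kappa E[(Z-\mu)^2;Z\ge z]$.*

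*Proof.* The first claim is the central limit theorem. The duration is either $\Delta$ or $X_{n:m}$. The latter tends to $\Delta$ in probability, and its mean
$$\frac{n!}{(n-m)!}\frac{\Gamma(n-m+1-1/\alpha)}{\Gamma(n+1-1/\alpha)}$$
also tends to $\Delta$. Hence it converges in $L^1$.

Among tasks $2,\dots,n$, let $\Theta$ be the $m$th smallest execution time and let $K$ count the execution times at most $\Delta$. Put $Z'=(K-nq)/\sigma$. The cutoff of task 1 is $\Theta$ if $Z'\ge z$, and $\Delta$ otherwise. The expected waste is therefore $nE[\psi(\Theta);Z'\ge z]$.

Since $m=nq+O(\sqrt n)$, the Bahadur representation [7] gives $n(F(\Theta)-q)=m-K+o_P(\sqrt n)$. Also,
$$\psi(a)\sim\frac{\kappa\,(F(a)-q)^2}{q(1-q)}\quad\text{as }a\to\Delta .$$
Thus $n\psi(\Theta)=\kappa(Z'-\mu)^2+o_P(1)$. Finally, $\psi(a)=O((F(a)-q)^2)$ on $[1,\infty]$, and $F(\Theta)\sim \mathit{Beta}(m,n-m)$ has $E[(F(\Theta)-q)^4]=O(n^{-2})$. So $n\psi(\Theta)$ is uniformly integrable. ∎

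The next lemma prices any attempt to change the number of completions that the timeout $\Delta$ would produce. Let $b_i=\mathbf 1\{X_i\le\Delta\}$ and $d_i=b_i-\mathbf 1\{\text{task }i\text{ completes}\}$. For a set $J$ of admitted tasks, put
$$U_J=\sum_{i\in J}|d_i|,\qquad V_J=\sum_{i\in J}\sqrt{w_i},\qquad W_J=\sum_{i\in J}w_i .$$

**Lemma 3.** *Fix $\eta\in(0,1)$ and suppose $E[C]\le k\ell+\kappa$. There is an event $\Omega$ of probability $1-O(1/\Lambda)$ on which $W\le\Lambda$, $n\le k^2$, and every interval $J\subseteq\{1,\dots,n\}$ with $|J|\ge\Lambda^3$ satisfies*
$$U_J\le(1+\eta)\sqrt{q/\kappa}\;V_J+\Lambda^2, \tag{2}$$
$$V_J^2\le(1+\eta)(1-q)\,|J|\,W_J. \tag{3}$$

*Proof.* The bounds on $W$ and $n$ follow from Markov's inequality, since $E[W]\le\kappa$ and $n\le C$.

We have $|d_i|=1$ in two cases: age $X_i$ is reached after cancellation but by age $\Delta$, or it is reached after age $\Delta$ while the task runs. The hazard rate at age $a\ge1$ is $\alpha/a$. So, for a fixed interval $J\subseteq[1,k^2]$, the variable $U_J$ is the final value of a counting process with a continuous compensator whose final value is at most $\sum_J e_i$. Here $e_i=\alpha|\ln(a_i/\Delta)|\mathbf 1\{w_i>0\}$, and indices that are never admitted contribute zero.

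Choose $x>0$ with $(e^x-1)/x\le\sqrt{1+\eta}$. The exponential supermartingale of the counting process gives $E\exp\big(xU_J-(e^x-1)\sum_Je_i\big)\le1$. Hence
$$U_J\le\sqrt{1+\eta}\,\sum_J e_i+5\Lambda/x$$
except with probability $k^{-5}$. There are at most $k^4$ intervals.

By (1), $w_i\sim(\kappa/q)e_i^2$ near $\Delta$. Away from $\Delta$, the ratio $e_i/w_i$ is bounded. Therefore $e_i\le\sqrt{(1+\eta)qw_i/\kappa}+O(w_i)$, which proves (2).

If $w_i>0$, then $X_i>\Delta$ or $d_i=1$. By Hoeffding's inequality and a union bound, all the intervals in question contain at most $(1+\eta/2)(1-q)|J|$ indices with $X_i>\Delta$, except with probability $k^4e^{-c\Lambda^3}$. By (2), $U_J=O(\sqrt{|J|\Lambda}+\Lambda^2)=o(|J|)$. So at most $(1+\eta)(1-q)|J|$ terms of $V_J$ are nonzero, and Cauchy–Schwarz gives (3). ∎

*Proof of Theorem 1.* Part 1 follows from Lemmas 1 and 2 with $\mu=0$ and $z=-\infty$.

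For part 2, we may assume $E[C]\le k\ell+\kappa$. The number $n\ge k$ of admitted tasks is independent of the $X_i$, and $\sum b_i-k=\sum d_i$. Fix $r>0$. On $\Omega$, (2) and (3) give
$$(1+\eta)^3\,\frac W\kappa\ \ge\ \min\Big\{\frac{(\sum b_i-k)^2}{nq(1-q)},\,r\Big\}-o(1).$$
By the Berry–Esseen theorem, the minimum has expectation at least
$$\inf_\mu E\min\{(Z-\mu)^2,r\}-o(1)=E\min\{Z^2,r\}-o(1).$$
Let $k\to\infty$, and then $r\to\infty$ and $\eta\to0$.

For part 3, only the lower bound remains. With probability tending to one, at least $(1-q)k/2$ of $X_1,\dots,X_k$ exceed $\Delta$. If also $T<\Delta-x$, these tasks are cancelled before age $\Delta-x$, so $W\ge ckx^2$. Thus $P(T<\Delta-x)\to0$ for every $x>0$. ∎

The excess $\kappa$ does not depend on the size of the job. A batch of order $m$ tasks misses its target by order $\sqrt m$ completions. Moving the cutoffs by order $1/\sqrt m$ corrects this, and by (1) the total waste is of order one. Shrinking the job first and then finishing it with a zero-delay code therefore saves nothing, as long as the remainder is large.

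## 3. Coded Redundancy with Relaunch

**Achievable latency:** To go below $\kappa$, a policy can launch slightly too few tasks and finish only if an unusually good batch lands near the target. A failed round has no waste, because all its cancellations occur at age $\Delta$. Thm. 2 gives the resulting latency.

**Theorem 2.** *For every fixed $\varepsilon>0$,*
$$\limsup_{k\to\infty}T^*(k,\varepsilon)\le\frac{\Delta}{Q\big(\sqrt{\kappa/\varepsilon}\big)} .$$
*The policy needs only one $(\lceil k/q\rceil,k)$ MDS code, and launches tasks only at multiples of $\Delta$.*

*Proof.* Put $z=\sqrt{\kappa/\varepsilon}$, $p=Q(z)$ and $\mu=E[Z\mid Z\ge z]$. Run up to $r$ $(\mu,z)$-rounds. If all fail, run one $(0,-\infty)$-round. A round with $m$ missing completions uses at most $\lceil m/q\rceil\le\lceil k/q\rceil-(k-m)$ tasks, so the code has enough unfinished tasks.

A failed round leaves at least $(\mu-z-o(1))\sigma$ completions missing, which is of order $\sqrt m$. For fixed $r$, Lemma 2 therefore applies to every round as $k\to\infty$. The limiting latency is at most $\Delta/p$, and the limiting waste is at most
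$$\kappa\operatorname{Var}(Z\mid Z\ge z)+\kappa(1-p)^r .$$

Given $Z\ge z$, the variable $Z-z$ has an increasing hazard rate, so its standard deviation is at most its mean $\mu-z$ [5]. The bound $Q(z)>z\phi(z)/(1+z^2)$ gives $\mu-z<1/z$. The first term is thus strictly below $\varepsilon$. Take $r$ large and apply Lemma 1. ∎

**Lower bound for all policies:** A general policy can stagger its launches, overlap batches of very different sizes, and use one batch to correct the fluctuations of another. Thm. 3 shows that none of this improves the exponent.

**Theorem 3.** *For every $\gamma\in(0,1)$ there are $a,\varepsilon_0,k_0>0$, depending only on $\alpha$ and $\gamma$, such that for $0<\varepsilon\le\varepsilon_0$ and $k\ge k_0$,*
$$T^*(k,\varepsilon)\ge\min\Big\{\exp\Big(\frac{(1-\gamma)\kappa}{2\varepsilon}\Big),\ a\ln\ln k\Big\}.$$

Since $-\ln Q(z)\sim z^2/2$, the two theorems match.

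**Corollary 1.**
$$\lim_{\varepsilon\to0}\varepsilon\ln\liminf_{k\to\infty}T^*(k,\varepsilon)=\lim_{\varepsilon\to0}\varepsilon\ln\limsup_{k\to\infty}T^*(k,\varepsilon)=\frac\kappa2 .$$

The proof of Thm. 3 finds a window in which many tasks are outstanding and after whose start almost none are admitted. Fluctuations in that window must be paid for with waste. The payment can be small only if the window contains a large deviation, and a short job is unlikely to see one. The following Gaussian inequality expresses this.

**Lemma 4.** *For $\eta\in(0,1)$ there is $A\ge1$ with the following property. Let $h(z)=(1-\eta)/(z^2+A)$ and*
$$f(z,y)=\begin{cases}\min\{y^2,1\}-h(z),&y\ge0,\\ \min\{y^2-h(z),0\},&y<0.\end{cases}$$
*Then $E f(Z,Z-\mu)\ge0$ for every real $\mu$.*

*Proof.* First take $A=1$ and $\mu\ge2$. Substituting $z=\mu+x/\mu$ gives
$$Ef(Z,Z-\mu)=\frac{\phi(\mu)}{\mu^3}\int\mu^2f\Big(\mu+\frac x\mu,\frac x\mu\Big)e^{-x-x^2/(2\mu^2)}dx .$$
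If $y=x/\mu<0$ and $y^2<h(z)$, then $z>\mu-1$ and so $|x|<\mu/(\mu-1)\le2$. The integrand therefore vanishes for $x<-2$. Elsewhere its absolute value is at most $(x^2+4)e^{-x}$. With $u=\sqrt{1-\eta}$, the integral tends, as $\mu\to\infty$, to
$$\int_{-u}^\infty(x^2-u^2)e^{-x}dx=2e^u(1-u)>0 .$$
So the claim holds for all $\mu$ above some $\mu_0$. It continues to hold there for larger $A$, because $f$ is nondecreasing in $A$. For $\mu\le\mu_0$, we have $Ef\ge Q(\mu_0+1)-1/A$, which is nonnegative for large $A$. ∎

The function $f$ is bounded and Lipschitz. Checking the two signs of $y$ shows that, for any event $\mathcal E$,
$$h(z)\mathbf 1_{\mathcal E}+f(z,y)\le\min\{y^2,1\}\,\mathbf 1\{y\ge0\text{ or }\mathcal E\}. \tag{4}$$

We also use Lindeberg's replacement bound. Replacing a sum of independent centered vectors $\xi_i\in\mathbb R^2$ by a centered Gaussian with the same covariance changes the mean of a 1-Lipschitz function by $O\big((\sum E|\xi_i|^3)^{1/3}\big)$. This follows by smoothing at scale $x$ and replacing the summands one at a time, which gives error $O(x+x^{-2}\sum E|\xi_i|^3)$.

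*Proof of Theorem 3.* Fix a small $\eta>0$. Consider a policy with $E[C]\le k\ell+\kappa$ and $B:=E[T]\le a\ln\Lambda$, where $a$ is chosen in Step 1. Note that $B\ge1$. We show that, for large $k$,
$$E[W]\ge\frac{(1-20\eta)\,\kappa}{2\ln B+K}, \tag{5}$$
where $K$ depends only on $\alpha$ and $\eta$. Taking $\eta=\gamma/40$ and $\varepsilon_0$ small then proves the theorem. Call a quantity *negligible* if it is $O(\Lambda^{-r})$ for every $r$.

Put $D=\Delta-1$ and
$$g(y)=\frac{(1+y)^\alpha-1}{\Delta^\alpha-1}.$$
This function is increasing and convex, with $g(0)=0$ and $g(D)=1$. Choose an integer $M\ge2$ so that $\theta=D/M\le1$ satisfies $g(D-\theta)\ge1-\eta$ and $g(D+\theta)\le1+\eta$.

Let $p_i(t)=E[b_i\mid\mathcal F_t]$. For $s_i\le t\le s_i+D$,
$$p_i(t)=1-(1-q)\chi_i(t),\qquad \chi_i(t)=\frac{\mathbf 1\{X_i>1+t-s_i\}}{S(1+t-s_i)} .$$
For $s_i\le t\le t'\le s_i+D$, a direct calculation gives
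$$\operatorname{Var}\big(p_i(t')\mid\mathcal F_t\big)=q(1-q)\,\chi_i(t)\,\big[g(t'-s_i)-g(t-s_i)\big]. \tag{6}$$

*Step 1: the last large batch.* Divide time into *cells* $((r-1)\theta,r\theta]$, and let $H=\lceil B/(\eta\theta)\rceil$. Then $P(T>H\theta)\le\eta$.

For $1\le r\le\frac12\log_{10}\Lambda$, put $\rho_r=k^{10^{-r}}$. The ranges $(\rho_r^{1/10},\rho_r)$ are disjoint, and the admission counts of the first $H$ cells fall in at most $H$ of them. If $a$ is small enough, some range is therefore hit with probability at most $\eta$. Fix such a range and call its upper end $\rho$. Then $e^{\sqrt\Lambda}\le\rho\le k^{1/10}$.

Call a cell *heavy* if it has at least $\rho$ admissions. Let $\mathcal G_1$ be the event that $T\le H\theta$ and the chosen range is not hit. It has probability at least $1-2\eta$. On $\mathcal G_1$ there is a heavy cell, since $n\ge k>H\rho$. If the last heavy cell ends at $s^*$, then at most $H\rho^{1/10}$ tasks are admitted after $s^*$.

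*Step 2: dividing the window into pieces.* Since $s^*$ is not a stopping time, we treat all its possible values. Consider each $s\in\{\theta,\dots,H\theta\}$ that ends a heavy cell and by which at most $k^2$ tasks have been admitted. For $t$ in the *window* $[s,s+D-\theta]$, define
$$J^s(t)=\{i:\ s_i\le s,\ s_i+D\ge t\}.$$
These are nested intervals of indices with a common right end. They are $\mathcal F_s$-measurable. Each contains the tasks of the heavy cell, so it has size at least $\rho$.

Use a time grid of mesh $\zeta=\theta/\lceil\Lambda^3\rceil$. The *class* of a grid point $t$ is $\lfloor\log_{1+\eta}|J^s(t)|\rfloor$. In each closed cell of the window, the points of one class form a run. For each run with at least three points, write its first point as $t_j-\zeta$ and its last as $t_j'$. Call $[t_j,t_j']$ a *piece* of $s$, and put
$$J_j=J^s(t_j-\zeta),\qquad \omega_j=g(t_j'-s)-g(t_j-s).$$
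There are $O(\Lambda)$ runs, and each leaves at most two grid steps uncovered. Hence, summing over the pieces of $s$,
$$\omega_j\ge c\Lambda^{-3},\qquad 1-2\eta\le\sum_j\omega_j\le1,\qquad |J^s(t_j')|\ge\frac{|J_j|}{1+\eta}. \tag{7}$$

Let $v_j=\operatorname{Var}\big(\sum_{J_j}p_i(t_j')\mid\mathcal F_{t_j}\big)$. Call the piece *active* if no heavy cell ends in $(s,t_j]$ and
$$v_j\ge(1+\eta)^{-2}q(1-q)\,|J_j|\,\omega_j. \tag{8}$$
Being active is $\mathcal F_{t_j}$-measurable. Active pieces have disjoint interiors, even across different $s$. Indeed, those in a given cell all belong to the latest heavy cell before it.

Outside an event of negligible probability, all pieces satisfy (8). To see this, extend $\chi_i(t)$ to all $i$ by clipping the age to $[1,\Delta]$, with age 1 for tasks never admitted. For fixed $t$, the variables $\chi_i(t)-1$ are bounded martingale differences in the index $i$. By Azuma's inequality and a union bound, with negligible failure probability,
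$$\sum_{i\in I}\chi_i(t)\ge |I|/(1+\eta)$$
for all grid times $t\le H\theta+D$ and all intervals $I\subseteq[1,k^2]$ of size at least $\rho$. Call this event $\mathcal G_2$. Apply it to $I=J^s(t'_j)$ and $t=t_j$. By convexity, the bracket in (6) is at least $\omega_j$ for $i\in I$, so (7) gives (8). In particular, all pieces of $s^*$ are active on $\mathcal G_1\cap\mathcal G_2\cap\Omega$.

For an active piece, we have $v_j\ge c\rho\Lambda^{-3}$. Define
$$Z_j=v_j^{-1/2}\sum_{i\in J_j}\big(p_i(t_j')-p_i(t_j)\big).$$

*Step 3: charging the pieces to the waste.* Put $R_j=V_{J_j}^2/((1-q)|J_j|)$. We bound two sums over all active pieces.

If $i\in J_j$, then $[t_j,t_j']\subseteq[s_i,s_i+D+\theta]$, and convexity gives $\omega_j\le g(t_j'-s_i)-g(t_j-s_i)$. By disjointness, the weights $\omega_j$ of the active pieces with $i\in J_j$ sum to at most $g(D+\theta)\le1+\eta$. With (3), this yields $\sum\omega_jR_j\le(1+\eta)^2W$ on $\Omega$.

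Next fix $s$, and let $w_{(r)}$ be the waste of the $r$th task counted backward from the last one admitted by time $s$. Cauchy–Schwarz and $\sum_{r\le N}r^{-1/2}\le2\sqrt N$ give
$$R_j\le\frac2{1-q}\sum_{r\le|J_j|}\sqrt{\frac r{|J_j|}}\;w_{(r)} .$$
Each class has at most $M$ pieces. When we sum over the pieces of $s$, the coefficient of $w_{(r)}$ is therefore bounded by a geometric series. A task appears for at most $M+1$ values of $s$. Thus $\sum R_j\le K_1W$ for a constant $K_1\ge1$.

Set $\delta=\eta/K_1$. On $\Omega$,
$$\sum_{j\text{ active}}(\omega_j+\delta)R_j\le(1+\eta)^3\,W. \tag{9}$$

*Step 4: a short job sees no large deviation.* Put $\beta_j=\omega_j/(\omega_j+\delta)$. Then $\beta_j\le1$, and $\sum_j\beta_j\le1/\delta$ for each $s$.

Given $\mathcal F_{t_j}$, the Berry–Esseen theorem puts the distribution function of $Z_j$ within $O(v_j^{-1/2})$ of the standard normal one. Hence the probability that any active piece has $Z_j^2>\Lambda^{1/3}$ is negligible. Also, up to a negligible error,
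$$E\Big[\exp\Big(\tfrac{1-\eta}2\beta_j\min\{Z_j^2,\Lambda^{1/3}\}\Big)\,\Big|\,\mathcal F_{t_j}\Big]\le\big(1-(1-\eta)\beta_j\big)^{-1/2}\le\eta^{-\beta_j/2}.$$
The last step is the weighted AM–GM inequality. By successive conditioning, the product of these exponentials over the active pieces of one $s$ has mean at most $2\eta^{-1/(2\delta)}$.

Apply Markov's inequality and a union bound over the $H$ values of $s$. We obtain a constant $K$ and an event $\mathcal G_3$ of probability at least $1-\eta-o(1)$ on which, for every $s$,
$$\sum_{j\text{ active for }s}\beta_j(Z_j^2+A)\le\frac{2\ln B+K}{1-\eta}.$$

Let $\mathcal G=\mathcal G_1\cap\mathcal G_2\cap\mathcal G_3\cap\Omega$, so that $P(\mathcal G)\ge1-4\eta$ for large $k$. On $\mathcal G$, Cauchy–Schwarz and (7) give, with sums over the pieces of $s^*$,
$$\sum_j(\omega_j+\delta)\omega_jh(Z_j)\ge\frac{(1-\eta)(\sum_j\omega_j)^2}{\sum_j\beta_j(Z_j^2+A)}\ge\frac{(1-\eta)^2(1-2\eta)^2}{2\ln B+K}. \tag{10}$$

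*Step 5: each piece forces waste.* For an active piece $j$ of $s$, define its surplus
$$Y_j=\sum_{i\in J_j}b_i+\#\{i<\min J_j:\ i\text{ completes by }t_j\}-k .$$
Since exactly $k$ tasks complete,
$$Y_j=\sum_{i\in J_j}d_i-\#\{i<\min J_j:\ i\text{ completes after }t_j\}-\#\{i:\ s_i>s,\ i\text{ completes}\}.$$
Thus $Y_j\le U_{J_j}$ always.

On $\mathcal E_s=\mathcal G\cap\{s^*=s\}$, both subtracted counts are small. A task in the first count runs beyond age $\Delta+\zeta$ and wastes at least $c\zeta^2$, so there are $O(\Lambda^7)$ such tasks. The second count is at most $H\rho^{1/10}$. These bounds, and the term $\Lambda^2$ in (2), are negligible after division by $\sqrt{v_j}$.

Write $y_j=Y_j/\sqrt{v_j}$. Combine (4), (2) and (8), using that $y\mapsto\min\{y^2,1\}$ is Lipschitz. On $\Omega$, up to a negligible error,
$$h(Z_j)\mathbf 1_{\mathcal E_s}+f(Z_j,y_j)\le\frac{(1+\eta)^4R_j}{\kappa\,\omega_j}. \tag{11}$$
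Off $\Omega$, the left side is at most 1.

Given $\mathcal F_{t_j}$, we can write $y_j=Z_j+Z_j'-\mu_j$, where $\mu_j$ is known and
$$Z_j'=v_j^{-1/2}\sum_{i\in J_j}\big(b_i-p_i(t_j')\big).$$
The pair $(Z_j,Z_j')$ is a sum of independent centered vectors. Its coordinates are uncorrelated, being successive martingale increments, and $Z_j$ has variance 1. The third moments sum to $O(|J_j|v_j^{-3/2})$, which is negligible by (7) and (8).

Replace the pair by its Gaussian counterpart, whose coordinates are independent. Condition on the second coordinate and apply Lemma 4. This shows that $E[f(Z_j,y_j)\mid\mathcal F_{t_j}]$ is nonnegative up to a negligible error, uniformly in $\mu_j$.

Now multiply (11) by $(\omega_j+\delta)\omega_j$, sum over all active pieces, and take expectations. These weights are known at time $t_j$, and their total is at most $2H$. By (9) and (10),
$$\frac{(1-4\eta)(1-\eta)^2(1-2\eta)^2}{2\ln B+K}\le\frac{(1+\eta)^7}{\kappa}E[W]+O\Big(\frac H\Lambda\Big).$$
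Since $B$ and $H$ are $O(\ln\Lambda)$, the last term is $o(1/(2\ln B+K))$. This proves (5). ∎

## 4. Vanishing Excess Cost and Light Tails

**Vanishing excess cost:** When $\varepsilon$ is very small, a policy can hardly afford a spare task near the end of the job. Thm. 4 shows that this final phase then determines the order of the latency.

**Theorem 4.** *Let $0\le\varepsilon\le1/k$ and $L=\min\{k,\ln(1/\varepsilon)\}$, with $L=k$ for $\varepsilon=0$. For large $k$, $T^*(k,\varepsilon)=\Theta(\ln L)$, with constants depending only on $\alpha$.*

*Proof. Upper bound.* Put $x=2\ln(1/\varepsilon)$. Work in rounds, cancelling all unfinished tasks at age $\Delta$. When $m$ completions are missing, launch
$$n_m=\max\big\{m,\ \lfloor(m-\sqrt{mx/q})/q\rfloor\big\}$$
tasks, with $n_m=m$ if $\varepsilon=0$.

A round has waste only if $n_m>m$ and it ends the job. By Hoeffding's inequality, this has probability at most $e^{-2x}=\varepsilon^4$, and the waste is then $O(k)$. The expected number of rounds is at most $k/q$. So $E[W]=O(k^2\varepsilon^4)\le\varepsilon$ for large $k$.

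The number $m'$ missing after a round satisfies both $E[m'\mid m]=O(\sqrt{mx})$ and $E[m'\mid m]\le(1-q)m$. By the first bound, Jensen's inequality and $m\le k$, the expected number missing after $\lceil\log_2\Lambda\rceil$ rounds is $O(L)$. By the second bound, the expected number of further rounds is $O(\ln L)$. Since $L\ge\Lambda$, the upper bound follows.

*Lower bound.* If $L\le\Lambda^2$, use Thm. 3. Otherwise put $m_0=\lfloor L^{1/3}\rfloor$ and $u=k^{-2}$. Call a running task *young* if its age is in $[1,\Delta-2u)$. Let $\tau$ be the first time at which $m\in[1,m_0]$ completions are missing and more than $m$ young tasks are running.

On $\{\tau<\infty\}$, choose $m+1$ of these tasks. With conditional probability at least $(cu)^{m_0}/2$, the first $m$ would complete within the next $u$ time units and the last would not. In that case one of them is cancelled by age $\Delta-u$, so $W\ge cu^2$. Since $E[W]\le e^{-L}$ and $\Lambda<\sqrt L$,
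$$P(\tau<\infty)\le\exp\big(-L+O(L^{1/3}\Lambda)\big)\to0 .$$

The probability that some task completes at an age in $[\Delta-2u,\Delta+u]$ is $O(uE[n])=O(1/k)$. A completion at a greater age forces $W\ge cu^2$, which has probability $o(1)$. So, with probability $1-o(1)$, we have $\tau=\infty$ and every completion comes from a young task.

Give weight $1/m$ to a completion by a young task that occurs by time $\tau$ when $m\le m_0$ completions are missing. Hazard rates are at most $\alpha$, so weight accrues at expected rate at most $\alpha$ while the job runs. Therefore
$$\alpha E[T]\ge(1-o(1))\sum_{m\le m_0}\frac1m=\Big(\frac13-o(1)\Big)\ln L. \qquad ∎$$

Thms. 3 and 4, with monotonicity in $\varepsilon$, give a wide range in which the order of the latency does not change.

**Corollary 2.** *Fix $\gamma\in(0,1)$. For large $k$ and $1/k\le\varepsilon\le(1-\gamma)\kappa/(2\ln\ln\ln k)$, we have $T^*(k,\varepsilon)=\Theta(\ln\ln k)$.*

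**Light tails:** Bounded latency is possible above because a Pareto task can be cancelled at age $\Delta$ without waste. The other distribution studied in [1] has no such age.

**Theorem 5.** *Suppose instead that $X=d+\mathit{Exp}(\nu)$ with $d>0$. The minimum expected cost is $k(d+1/\nu)$. For every fixed excess cost $\varepsilon\ge0$, the optimal expected latency is $(1+o(1))(\ln k)/\nu$.*

*Proof.* Running $k$ tasks to completion achieves both values. For $a\ge d$, we have $E[\min\{X,a\}]-(d+1/\nu)P(X\le a)=d\,P(X>a)$. As in Lemma 1, the excess cost is therefore at least $d$ times the expected number of tasks cancelled after reaching age $d$.

Let $\tau$ be the first time at which $m$ completions are missing and more than $m+\Lambda$ tasks of age at least $d$ are running. More than $\Lambda$ of them will be cancelled, so $P(\tau<\infty)\le\varepsilon/(d\Lambda)$. Weighting completions up to $\tau$ by $1/(m+\Lambda)$, as in the previous proof, gives
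$$\nu E[T]\ge(1-o(1))\sum_{m\le k}\frac1{m+\Lambda}=(1-o(1))\ln k. \qquad ∎$$

## 5. Open Problems

Corollary 1 determines the exponent of the latency as $\varepsilon\to0$. We do not know the prefactor, or the exact tradeoff for fixed $\varepsilon<\kappa$. Corollary 2 also shows that the exponential law can emerge only for extremely large jobs, so good bounds for moderate $k$ would be useful.

The sharp constant in Thm. 3 uses the convexity of $g$, that is, of $1/S$ beyond the minimum execution time. For distributions without this property, overlapping batches may improve the exponent. Finally, we assumed unlimited nodes, a known tail index and free cancellation. The effect of removing any of these assumptions remains open.
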